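# Decentralized Stochastic Optimization over Unreliable Networks on a Single Timescale: Sharp Rates for TiCoPD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TiCoPD algorithm of Liu, Yau and Wai solves smooth non-convex problems over random graphs with compressed and noisy messages. Under channel noise its known rate is $O(T^{-1/3})$. We prove that the same algorithm, under the same assumptions, converges at rate $O(T^{-1/2})$ when its step sizes share one timescale, and that no constant step sizes give a better exponent on any network. Without noise, our bound is $O(\chi/(\delta T))$ for exact gradients and has transient time $O(n^3\chi^2/\delta^2)$ for stochastic gradients. Here $\chi$ is a condition number of the network and $\delta$ is the contraction parameter of the compressor. We then drop the assumption that the noise has zero mean. With one constant transmit gain, TiCoPD retains its noiseless rate in $T$ against arbitrary causal noise whenever the average transmit power exceeds an explicit threshold. At or below that threshold no algorithm has a vanishing worst-case error. Above it, our dependence on the horizon, compressor, noise and power is minimax optimal.

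## I. Introduction

Consider $n\ge2$ agents that seek a stationary point of

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where only agent $i$ can sample gradients of the smooth, possibly non-convex function $f_i$. The agents communicate over links that fail at random, compress their messages, and add noise.

Each impairment has its own literature. For contractive compression on a fixed graph, CHOCO-SGD [3] was followed by BEER [4], MoTEF [5] and CED-EF [6], which need no bound on data heterogeneity. CED-EF has the shortest transient time we know of in this line, of order $n^3\chi^4/\delta^4$. Linear speedup on random graphs is established in [7], [8]. For additive noise, DIMIX [2] attains $T^{-1/3}$ up to a logarithm. Noise-robust gradient tracking is studied in [11], [12], and [12] uses a single timescale for strongly convex problems. RCPP [9] and RCP-SGD [10] tolerate biased absolute errors on fixed graphs. They amplify messages by a geometrically growing factor, and their non-convex guarantees include no bound on the resulting signal power. Power limits for convex problems are treated in [13].

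TiCoPD [1] handles all three impairments together. Its main theorem requires the gradient step $\alpha$ to be at most of order $(\gamma\delta)^2$, where $\gamma$ is the step used to track the neighbors' iterates. This restriction produces both the two timescales and the rate $T^{-1/3}$. We show that $\alpha$ may be of order $\gamma\delta$.

**Table I.** Guarantees on the squared gradient norm. A dash marks an entry that is not compared. For [5], [6], [8], $\chi$ denotes the inverse spectral gap. The factor $\chi^4$ for [1] is evaluated on a fixed graph.

| Method | Varying graph | Biased compression | Exact gradients, no channel noise | Transient time | With channel noise |
|---|---|---|---|---|---|
| DIMIX [2] | yes | no | – | – | $T^{-1/3}\ln T$ |
| MoTEF [5] | no | yes | – | $n^3\chi^{10}/\delta^4$ | – |
| CED-EF [6] | no | yes | $\chi^2/(\delta T)$ | $n^3\chi^4/\delta^4$ | – |
| DSGT-TV [8] | yes | no | $\chi^2/T$ | $n^3\chi^6$ | – |
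| RCP-SGD [10] | no | yes | – | – | $(nT)^{-1/2}$, growing gain |
| TiCoPD [1] | yes | yes | $\chi^4/(\delta^2T)$ | – | $T^{-1/3}$ |
| **TiCoPD, this paper** | yes | yes | $\chi/(\delta T)$ | $n^3\chi^2/\delta^2$ | $\Theta(T^{-1/2})$ |

Our contributions are as follows.

- **The exact rate of TiCoPD.** Theorem IV.4 improves the main theorem of [1] in $T$, in $\delta$ and in the network parameters, without changing the algorithm. Theorem V.1 shows that the new exponent is exact.
- **The implemented algorithm.** The recursion analyzed in [1] refreshes every surrogate in every iteration, while the pseudocode of [1] refreshes them only on active links. Both theorems cover both forms.
- **Arbitrary noise.** Theorems IV.6 and V.2 determine the minimax rate under a power budget, up to a factor depending only on the network. They cover centered noise and also adversarial noise of bounded average power, for which they locate the exact power threshold.

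The proof follows the small-gain approach of [14] and starts from a dual error like that of [1], [7]. Its main steps are a change of variables that removes communication from the dual recursion, and a dissipation identity that absorbs the compression error with no loss in the spectral gap. The transmit gain is a constant version of the scaling in [9], [10]. Sending an amplified estimation error over a channel with feedback goes back to [15]. The lower bound for general algorithms uses the chain of [16], split between agents as in [17] and slowed by a random compressor as in [18].

Sections II and III describe the model and the algorithm. Section IV gives the upper bounds and Section V the lower bounds. The appendices contain the remaining proofs.

*Notations.* We write $X=[x_1;\dots;x_n]$, $\bar x=\frac1n\sum_i x_i$, and $\mathbf 1x$ for the stack of $n$ copies of $x$. The centering projection is $KX=X-\mathbf 1\bar x$. The relation $\lesssim$ hides only absolute constants.

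## II. Problem Statement

Let $\mathcal G=(V,E)$ be a connected undirected graph. Let $A$ be its incidence matrix acting on blocks, so that $(AX)_e=x_i-x_j$ for an oriented edge $e=(i,j)$. The links active in iteration $t$ are marked by a diagonal $0/1$ matrix $I_t$. These matrices are i.i.d. over time, and the links within one iteration may be arbitrarily dependent. Put $R=\mathbb E I_t$. Edge $\{i,j\}$ is active with probability $p_{ij}\ge p_{\min}>0$.

In iteration $t$, agent $i$ draws a sample $\xi_i^{t+1}$. The stacks of stochastic and exact local gradients are $\nabla\mathbf f(X;\xi)$ and $\nabla\mathbf f(X)$. The matrix $I_t$ and the $n$ samples are mutually independent and independent of the past. As in [1], performance is measured by

$$
\mathrm{Err}_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2 .
$$

## III. The TiCoPD Algorithm

Given $\alpha,\theta,\eta,\gamma>0$, TiCoPD [1] performs the primal-dual update

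$$
\begin{aligned}
X^{t+1}&=X^t-\alpha\big(\nabla\mathbf f(X^t;\xi^{t+1})+\lambda^t+\theta A^\top I_t\phi^t\big),\\
\lambda^{t+1}&=\lambda^t+\eta A^\top I_t\phi^t ,
\end{aligned} \tag{2}
$$

with $\sum_i\lambda_i^0=0$. The vector $\phi^t$ approximates $AX^t$. It is built from messages sent through a noisy compressor $Q$, in one of two ways.

**Stacked form.** This is the recursion analyzed in [1]. With $\hat X^0=X^0$,

$$
\hat X^t=\hat X^{t-1}+\gamma Q(X^t-\hat X^{t-1}),\qquad \phi^t=A\hat X^t . \tag{3}
$$

**Link-wise form.** This is Algorithm 1 of [1]. Each ordered pair of neighbors $(i,j)$ has a copy $\hat x_{ij}$ of $x_i$. With $\tilde x_{ij}^0=\hat x_{ij}^0=x_i^0$,

$$
\tilde x_{ij}^t=\hat x_{ij}^{t-1}+\gamma Q(x_i^t-\hat x_{ij}^{t-1}),\qquad \phi^t_{(i,j)}=\tilde x_{ij}^t-\tilde x_{ji}^t . \tag{4}
$$

Then $\hat x_{ij}^t=\tilde x_{ij}^t$ if the link is active, and $\hat x_{ij}^t=\hat x_{ij}^{t-1}$ otherwise. On an inactive link $\tilde x_{ij}^t$ is never used, so nothing is sent.

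In the analysis, all values of $Q$ in iteration $t$ are drawn before $I_t$ and $\xi^{t+1}$. As in [1], the sender knows the surrogate held by the receiver.

**Assumption III.1.** On input $U$ in iteration $t\ge1$, the channel returns $Q(U)=\widehat Q(U)+W^t$. There are $r>0$ and $\delta\in(0,1]$ such that, conditionally on the past,

$$
\mathbb E\|U-\widehat Q(U)/r\|^2\le(1-\delta)^2\|U\|^2 .
$$

Let $m^t$ be the conditional mean of $W^t$ given the past and $\widehat Q(U)$. Then

$$
\sum_{t<T}\mathbb E\|W^t\|^2\le T\sigma_\xi^2,\qquad \sum_{t<T}\mathbb E\|m^t\|^2\le Tb_\xi^2 .
$$

In the link-wise form this holds for each ordered pair, with $\sigma_\xi^2/n$ and $b_\xi^2/n$ in place of $\sigma_\xi^2$ and $b_\xi^2$.

We call the noise *centered* if $b_\xi=0$. This is the case analyzed in [1]. We call it *arbitrary* if $b_\xi=\sigma_\xi$. The second inequality then follows from the first, so the noise may be chosen by an adversary who sees the past and the current message.

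## IV. Convergence analysis

The remaining assumptions are those of [1].

**Assumption IV.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f_i\ge f^\star>-\infty$.

**Assumption IV.2.** The stochastic gradient of agent $i$ is unbiased with variance at most $\sigma_i^2$. We put $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Assumption IV.3.** We have $\rho_{\min}K\preceq A^\top RA\preceq\rho_{\max}K$ with $\rho_{\min}>0$. For every $X$,

$$
\mathbb E\|A^\top(I_t-R)AX\|^2\le\sigma_A^2\|R^{1/2}AX\|^2 .
$$

Define

$$
\Gamma=\begin{cases}\rho_{\max}+\sigma_A^2&\text{(stacked form)},\\ \rho_{\max}/p_{\min}&\text{(link-wise form)},\end{cases}
\qquad \chi=\frac{\Gamma}{\rho_{\min}},\qquad \mu=r\gamma\delta .
$$

On a fixed graph, $\chi$ is the condition number of the Laplacian in both forms. Let $\Delta_0>0$ be any upper bound on

$$
f(\bar x^0)-f^\star+\frac Ln\|KX^0\|^2+\frac1{2nL}\|\lambda^0+K\nabla\mathbf f(\mathbf 1\bar x^0)\|^2 .
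$$

Under the *standard initialization* $x_i^0=x^0$, $\lambda^0=0$, one may take $\Delta_0=2(f(x^0)-f^\star)$, because $\|\nabla f_i\|^2\le2L(f_i-f^\star)$.

**Theorem IV.4.** *Under Assumptions III.1 and IV.1–IV.3, let $\gamma\le1/r$, choose $\nu\in(0,\mu]$, and set*

$$
\alpha\le\frac{\nu}{2048\,\chi L},\qquad \theta=\frac{\nu}{32\,\Gamma\alpha},\qquad \eta=\frac{\nu\theta}{512\,\chi}. \tag{5}
$$

*Then, for both forms of TiCoPD and every $T\ge1$,*

$$
\mathrm{Err}_T\le\frac{2\Delta_0}{\alpha T}+\frac{\alpha L\bar\sigma^2}{n}+\mathcal C,
\qquad
\frac{L^2}{nT}\sum_{t<T}\mathbb E\|KX^t\|^2\le\mathcal C ,
$$

*where*

$$
\mathcal C=640\,\chi\left(\frac{L\Delta_0}{\nu T}+\frac{\alpha^2L^2\bar\sigma^2}{\nu}+\frac{L^2(\mu\sigma_\xi^2+b_\xi^2)}{nr^2\delta^2}\right). \tag{6}
$$

For comparison, the conditions of [1] force $\alpha\lesssim\mu^2/\chi^4$ on a fixed graph. Condition (5) permits $\alpha L$ of order $\mu/\chi$.

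To state the resulting rates, define for $\kappa\in(0,1]$

$$
\mathcal R(\kappa)=\sqrt{\frac{L\Delta_0\bar\sigma^2}{nT}}+\left(\frac{\chi\bar\sigma^2L^2\Delta_0^2}{\kappa T^2}\right)^{1/3}+\frac{\chi L\Delta_0}{\kappa T}.
$$

**Corollary IV.5.** *Suppose the noise is centered, and put $\varsigma=\chi L\sigma_\xi/(r\delta\sqrt n)$. There are constant parameters for which either form of TiCoPD satisfies*

$$
\mathrm{Err}_T+\frac{L^2}{nT}\sum_{t<T}\mathbb E\|KX^t\|^2\ \lesssim\ \mathcal R(\delta)+\sqrt{\frac{L\Delta_0\,\varsigma(\varsigma+\bar\sigma)}{T}} . \tag{7}
$$

*Proof.* We read division by zero as $+\infty$. Put $v=\bar\sigma^2/n+\varsigma(\varsigma+\bar\sigma)$ and choose

$$
\alpha L=\min\left\{\frac{\delta}{2048\chi},\ \Big(\frac{L\Delta_0}{vT}\Big)^{1/2},\ \Big(\frac{\delta L\Delta_0}{\chi\bar\sigma^2T}\Big)^{1/3}\right\}, \tag{8}
$$

$$
\nu=\mu=\min\big\{\delta,\ \chi\alpha L(2048+\bar\sigma/\varsigma)\big\}.
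$$

Then $\gamma\le1/r$ and $\alpha$ satisfies (5). The first term of $\mathcal C$ is at most $\Delta_0/(\alpha T)$. The second is $\lesssim\chi\alpha^2L^2\bar\sigma^2/\delta+\alpha L\bar\sigma\varsigma$. The third equals $640\mu\varsigma^2/\chi\lesssim\alpha L\varsigma(\varsigma+\bar\sigma)$. The left side of (7) is therefore

$$
\lesssim\frac{\Delta_0}{\alpha T}+\alpha Lv+\frac{\chi\alpha^2L^2\bar\sigma^2}{\delta}.
$$

Substituting (8) gives (7). ∎

*a) Noiseless communication ($\sigma_\xi=0$).* With exact gradients the rate is $O(\chi L\Delta_0/(\delta T))$. With stochastic gradients, the centralized term of $\mathcal R(\delta)$ dominates once

$$
T\gtrsim\frac{n^3\chi^2}{\delta^2}\cdot\frac{L\Delta_0}{\bar\sigma^2}.
$$

This halves the exponents of $\chi$ and $1/\delta$ in the transient time of [6]. The proof for the stacked form applies unchanged to weighted incidence matrices, so the comparison holds for the same mixing weights. The consensus error is $O(1/T)$ by (6).

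*b) Noisy communication ($\sigma_\xi>0$).* Stationarity and consensus error both improve from $O(T^{-1/3})$ to $O(T^{-1/2})$. For large $T$, the parameter $\theta$ is constant and $\alpha,\eta,\gamma$ are all of order $T^{-1/2}$. Since $\bar\sigma\varsigma\le\bar\sigma^2/n+n\varsigma^2$, the contribution of gradient noise keeps its linear speedup.

*c) Power budgets and arbitrary noise.* Let the sender multiply its message by a constant $\omega>0$, and let the receiver divide by $\omega$. This replaces $Q(U)$ in (3) by $Q(\omega U)/\omega$. The average power fed to the channel is

$$
\frac1T\sum_{1\le t<T}\mathbb E\|\omega(X^t-\hat X^{t-1})\|^2 .
$$

For a budget $P>0$ and $\sigma_\xi>0$, define

$$
\kappa=\begin{cases}\min\{\delta,\ r^2\delta^2P/\sigma_\xi^2\}&\text{for centered noise},\\[2pt] \max\{0,\ \delta-\sigma_\xi/(r\sqrt P)\}&\text{for arbitrary noise}.\end{cases} \tag{9}
$$

**Theorem IV.6.** *Under the assumptions of Theorem IV.4, suppose $\kappa>0$. There are constants $\omega,\alpha,\theta,\eta,\gamma$, depending only on $T$, $P$, $\Delta_0$ and the parameters of the model, for which the stacked form uses average power at most $P$ and satisfies $\mathrm{Err}_T\lesssim\mathcal R(\kappa)$.*

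The proof is in Appendix E. Noise thus acts only by replacing $\delta$ with $\kappa$. For centered noise and $\bar\sigma>0$, a power of order $T^{-1/2}$ already gives the centralized rate $\bar\sigma/\sqrt{nT}$. For arbitrary noise, any fixed $P>\sigma_\xi^2/(r\delta)^2$ gives that rate, and gives $O(1/T)$ with exact gradients.

### A. Proof of Theorem IV.4

For a random sequence write $\|y\|_T^2=\sum_{t<T}\mathbb E\|y^t\|^2$. All such sums below are finite, by induction on $t$. Let $\mathbb E_t$ denote conditional expectation just before $I_t$ and $\xi^{t+1}$ are drawn. Set

$$
a=\alpha\theta=\frac{\nu}{32\Gamma},\qquad k=a\rho_{\min}=\frac{\nu}{32\chi}\le\frac1{32},\qquad \beta=\frac\eta\theta=\frac k{16}.
$$

Condition (5) says that $\alpha L\le k/64=\beta/4$. Define

$$
\begin{gathered}
z^t=KX^t,\qquad u^t=aA^\top I_t\phi^t,\qquad h^t=\alpha(\nabla\mathbf f(X^t)+\lambda^t),\\
\varepsilon^t=\phi^t-AX^t,\qquad \bar g^t=\tfrac1n\textstyle\sum_i\nabla f_i(x_i^t),
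\end{gathered}
$$

and let $\zeta^t$ be the stacked gradient noise. Then $X^{t+1}=X^t-u^t-h^t-\alpha\zeta^t$. We abbreviate

$$
\begin{gathered}
\Phi=\|R^{1/2}\phi\|_T^2,\qquad G=n\alpha^2\|\bar g\|_T^2,\\
D=\frac{n\Delta_0}{L},\qquad S=Tn\alpha^2\bar\sigma^2,\qquad N=\frac{T(\mu\sigma_\xi^2+b_\xi^2)}{r^2\delta^2}.
\end{gathered}
$$

Since $\sum_i\lambda_i^t=0$, we have $\|h\|_T^2=\|Kh\|_T^2+G$. Moreover,

$$
\|\mathbb E_tu^t\|^2\le a^2\rho_{\max}\|R^{1/2}\phi^t\|^2,\qquad \mathbb E_t\|u^t\|^2\le a^2\Gamma\|R^{1/2}\phi^t\|^2 . \tag{10}
$$

The first bound holds because $\|A^\top R^{1/2}\|^2\le\rho_{\max}$. The second follows from Assumption IV.3 in the stacked form, and from $\|A\|^2\le\rho_{\max}/p_{\min}$ in the link-wise form.

The next four lemmas hold under the hypotheses of the theorem. The first is the usual descent estimate.

**Lemma IV.7.**

$$
\|\nabla f(\bar x)\|_T^2+\tfrac12\|\bar g\|_T^2\le\frac{2\Delta_0}{\alpha}+\frac{L^2}{n}\|z\|_T^2+\frac{T\alpha L\bar\sigma^2}{n}.
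$$

See Appendix A. The consensus step dissipates both the disagreement of the iterates and the disagreement $\Phi$ of the surrogates.

**Lemma IV.8.**

$$
\frac k2\|z\|_T^2+\frac{15}{16}a\Phi\le D+S+a\|R^{1/2}\varepsilon\|_T^2+\frac{33}{16k}\|Kh\|_T^2 .
$$

See Appendix B. The dual variable obeys a bound in which the links and the channel do not appear.

**Lemma IV.9.**

$$
\|Kh\|_T^2\le13\beta^2\|z\|_T^2+3G+7\beta S+8\beta D .
$$

See Appendix C. Finally, the surrogate error caused by the consensus step is a small fraction of $\Phi$.

**Lemma IV.10.**

$$
a\|R^{1/2}\varepsilon\|_T^2\le\frac\nu4N+\frac S8+\frac16\Big(a\Phi+\frac{\|h\|_T^2}{k}\Big).
$$

See Appendix D.

Insert Lemma IV.10 into Lemma IV.8. The coefficient of $\|Kh\|_T^2$ is then at most $9/(4k)$. Lemma IV.9 with $\beta=k/16$ gives

$$
\frac k4\|z\|_T^2+\frac34a\Phi\le3D+3S+\nu N+\frac{7G}{k}.
$$

Lemma IV.7 and $\alpha L\le k/64$ give

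$$
\frac Gk\le\frac{4\alpha LD+2\alpha^2L^2\|z\|_T^2+2\alpha LS}{k}\le\frac D{16}+\frac{k\|z\|_T^2}{2048}+\frac S{32}. \tag{11}
$$

With $\Omega=D+S+\nu N$, the last two displays yield

$$
\frac k5\|z\|_T^2+\frac34a\Phi\le4\Omega . \tag{12}
$$

Hence $\frac{L^2}{nT}\|z\|_T^2\le\frac{20L^2\Omega}{nTk}=\mathcal C$. Lemma IV.7 now gives the bound on $\mathrm{Err}_T$. ∎

For later use, (10)–(12) and Lemma IV.9 also imply

$$
\|u+h\|_T^2\le2a^2\Gamma\Phi+2\|Kh\|_T^2+2G\lesssim\nu\,\Omega . \tag{13}
$$

## V. Lower Bounds

In this section gradients are exact, the initialization is standard with $x^0=0$, and the $f_i$ are nonnegative and $L$-smooth with $f(0)\le\Delta$. We first show that no tuning of TiCoPD improves on $T^{-1/2}$.

**Theorem V.1.** *Fix any network, either form of TiCoPD without a gain, and any constants $\alpha,\theta,\eta,\gamma>0$, which may depend on $T$. There are convex quadratics $f_i$ and a channel with centered Gaussian noise satisfying Assumption III.1 such that*

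$$
\mathrm{Err}_T\ge\frac1{144}\min\left\{L\Delta,\ \frac{L\sigma_\xi}{r\delta}\sqrt{\frac{L\Delta}{nT}}\right\}.
$$

The proof is in Appendix F. For $\bar\sigma=0$, this matches the noise term of (7) in $T,n,L,\Delta,\sigma_\xi,r$ and $\delta$. The two differ by the factor $\chi$ and an absolute constant.

Next consider a *general algorithm*. In each of $T$ rounds, every agent queries its gradient at one point and chooses its block of the channel input $U^t$. These choices may depend on its own oracle answers, on all earlier channel outputs, and on a common random seed. Every agent sees the whole output $Q(U^t)$. The final point $\hat x$ may depend on the pooled information of all agents. The noise budget covers these $T$ rounds.

**Theorem V.2.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $d$.*

*(i) Fix either noise class. If a general algorithm satisfies $\sum_t\mathbb E\|U^t\|^2\le TP$ on every instance of the class, then on some instance*

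$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{cL\Delta}{1+\kappa T},
$$

*with $\kappa$ as in (9). In particular, under arbitrary noise and $P\le\sigma_\xi^2/(r\delta)^2$, the worst-case error is at least $cL\Delta$ for every $T$.*

*(ii) For every $\chi\ge1$ there is a noiseless network with link-wise parameters $\chi$ and $\delta$ on which every algorithm that communicates only over active links has worst-case error at least $cL\Delta/(1+\delta T/\chi)$.*

The proof is in Appendix G. By part (ii), the rate $\chi L\Delta/(\delta T)$ of link-wise TiCoPD is minimax optimal over networks with a given $\chi$. By part (i), Theorem IV.6 with exact gradients is optimal within a factor $O(\chi)$, and so within an absolute constant on the fixed complete graph.

For stochastic gradients we use the result of [19]: in high dimension, any randomized method making $m$ queries to an unbiased oracle of variance $\sigma^2$ has worst-case error $\gtrsim\min\{L\Delta,\sqrt{L\Delta\sigma^2/m}\}$. We apply it with identical $f_i$ and $m=nT$. The middle term of $\mathcal R(\kappa)$ is $n^{1/3}$ times a weighted geometric mean of the other two, and the output $x^0$ has error at most $2L\Delta$. Therefore, up to a factor depending only on $n$ and $\chi$, the minimax error under power $P$ is

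$$
\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\bar\sigma^2}{nT}}+\frac{L\Delta}{\kappa T}\right\}.
$$

## VI. Conclusion

With centered channel noise and constant step sizes, the exact worst-case rate of TiCoPD is $T^{-1/2}$, and one timescale attains it. A constant gain makes the method minimax optimal in the horizon, compressor, noise and power, for both centered and adversarial noise.

Several questions remain open. We keep the assumption of [1] that senders know the received surrogates. We do not claim that the $T^{-2/3}$ term is tight, or that the dependence on $\chi$ is best possible on a given graph. On reliable fixed graphs, methods with inner gossip loops achieve $\sqrt\chi$ up to logarithms [17]. The hard channels in Theorem V.2(i) use input-dependent noise, so the optimal rate for independent Gaussian noise is not settled here.

## Appendix A: Proof of Lemma IV.7

The average satisfies $\bar x^{t+1}=\bar x^t-\alpha(\bar g^t+\bar\zeta^t)$, with $\mathbb E_t\|\bar\zeta^t\|^2\le\bar\sigma^2/n$. By smoothness,

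$$
\mathbb E_tf(\bar x^{t+1})\le f(\bar x^t)-\alpha\langle\nabla f(\bar x^t),\bar g^t\rangle+\frac{\alpha^2L}{2}\Big(\|\bar g^t\|^2+\frac{\bar\sigma^2}{n}\Big).
$$

Since $\|\nabla f(\bar x^t)-\bar g^t\|^2\le L^2\|z^t\|^2/n$,

$$
2\langle\nabla f(\bar x^t),\bar g^t\rangle\ge\|\nabla f(\bar x^t)\|^2+\|\bar g^t\|^2-\frac{L^2}{n}\|z^t\|^2 .
$$

Use $\alpha L\le1/2$, sum over $t$, and multiply by $2/\alpha$. ∎

## Appendix B: Proof of Lemma IV.8

We have $z^{t+1}=z^t-u^t-Kh^t-\alpha K\zeta^t$. By (10),

$$
\begin{aligned}
\mathbb E_t\|z^{t+1}\|^2\le{}&\|z^t\|^2-2a\langle Az^t,R\phi^t\rangle-2\langle z^t,Kh^t\rangle\\
&+2a^2\Gamma\|R^{1/2}\phi^t\|^2+2\|Kh^t\|^2+n\alpha^2\bar\sigma^2 .
\end{aligned}
$$

Because $\phi^t=Az^t+\varepsilon^t$,

$$
2\langle Az^t,R\phi^t\rangle=\|R^{1/2}Az^t\|^2+\|R^{1/2}\phi^t\|^2-\|R^{1/2}\varepsilon^t\|^2 ,
$$

and the first term on the right is at least $\rho_{\min}\|z^t\|^2$. Also

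$$
2|\langle z^t,Kh^t\rangle|\le\frac k2\|z^t\|^2+\frac2k\|Kh^t\|^2,\qquad 2a\Gamma\le\frac1{16},\qquad 2\le\frac1{16k}.
$$

Summing over $t$ and using $\|z^0\|^2\le D$ proves the lemma. ∎

## Appendix C: Proof of Lemma IV.9

We measure the dual error at a moving average of the iterates. Let $y^0=\bar x^0$ and $y^{t+1}=y^t+\beta(\bar x^t-y^t)$, and put $o^t=\mathbf 1(\bar x^t-y^t)$. Then

$$
o^{t+1}=(1-\beta)o^t-\alpha\mathbf 1(\bar g^t+\bar\zeta^t).
$$

Convexity of the squared norm gives $\mathbb E_t\|o^{t+1}\|^2\le(1-\beta)\|o^t\|^2+n\alpha^2\|\bar g^t\|^2/\beta+\alpha^2\bar\sigma^2$. Hence

$$
\beta^2\|o\|_T^2\le G+\beta S . \tag{14}
$$

Define

$$
\begin{aligned}
w^t&=z^t+\frac\alpha\beta\big(\lambda^t+K\nabla\mathbf f(\mathbf 1y^t)\big),\\
p^t&=\alpha K\big(\nabla\mathbf f(X^t)-\nabla\mathbf f(\mathbf 1y^t)\big),\\
q^t&=\frac\alpha\beta K\big(\nabla\mathbf f(\mathbf 1y^{t+1})-\nabla\mathbf f(\mathbf 1y^t)\big).
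\end{aligned}
$$

All three are determined before $\zeta^t$ is drawn. Smoothness and $\alpha L\le\beta/4$ give

$$
\|p^t\|\le\tfrac\beta4(\|z^t\|+\|o^t\|),\qquad\|q^t\|\le\tfrac\beta4\|o^t\|,\qquad\|w^0\|^2\le2D .
$$

By definition, $Kh^t=\beta(w^t-z^t)+p^t$. Since $\frac\alpha\beta(\lambda^{t+1}-\lambda^t)=u^t$, the communication term cancels in the update of $w$:

$$
w^{t+1}=(1-\beta)w^t+\beta z^t-p^t+q^t-\alpha K\zeta^t .
$$

Convexity again gives

$$
\mathbb E_t\|w^{t+1}\|^2\le(1-\beta)\|w^t\|^2+\beta\big(\tfrac54\|z^t\|+\tfrac12\|o^t\|\big)^2+n\alpha^2\bar\sigma^2 .
$$

Summing and taking square roots,

$$
\|w\|_T\le\tfrac54\|z\|_T+\tfrac12\|o\|_T+\sqrt{(2D+S)/\beta}.
$$

Therefore

$$
\|Kh\|_T\le\tfrac52\beta\|z\|_T+\tfrac34\beta\|o\|_T+\sqrt{\beta(2D+S)} .
$$

Square this using $(c_1+c_2+c_3)^2\le2c_1^2+4c_2^2+4c_3^2$, and apply (14). ∎

## Appendix D: Proof of Lemma IV.10

We show that in both forms

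$$
\|R^{1/2}\varepsilon\|_T^2\le8\Gamma N+\frac{4\Gamma}{\mu}S+\frac{168\,\Gamma^2}{\mu^2}\Big(a^2\Phi+\frac{\|h\|_T^2}{\rho_{\min}}\Big). \tag{15}
$$

The lemma follows on multiplying by $a$, because $a\Gamma=\nu/32\le\mu/32$ and $168/1024<1/6$.

*Stacked form.* Let $s^t=X^t-\hat X^{t-1}$ and $e^t=\hat X^t-X^t$, with $s^0=e^0=0$. For $t\ge1$,

$$
e^t=-(1-r\gamma)s^t-r\gamma\big(s^t-\widehat Q(s^t)/r\big)+\gamma m^t+\gamma(W^t-m^t).
$$

The first two terms together have $L^2$ norm at most $(1-\mu)\|s^t\|_{L^2}$. The last term is orthogonal to the others. Using $((1-\mu)c_1+c_2)^2\le(1-\mu)c_1^2+c_2^2/\mu$ and $\gamma=\mu/(r\delta)$, we obtain

$$
\|e\|_T^2\le(1-\mu)\|s\|_T^2+\mu N . \tag{16}
$$

Next, $s^{t+1}=-e^t-u^t-h^t-\alpha\zeta^t$, and $\zeta^t$ is orthogonal to the other terms. Thus

$$
\|s\|_T^2\le\big(\|e\|_T+\|u+h\|_T\big)^2+S . \tag{17}
$$

The square is at most $(1+\frac\mu2)\|e\|_T^2+\frac3\mu\|u+h\|_T^2$. With (16), this gives

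$$
\|s\|_T^2\le3N+\frac6{\mu^2}\|u+h\|_T^2+\frac2\mu S . \tag{18}
$$

Since $\varepsilon^t=Ae^t$, we have $\|R^{1/2}\varepsilon\|_T^2\le\rho_{\max}(\|s\|_T^2+N)$. Now (15) follows from (10), (18) and $\rho_{\min}\le\rho_{\max}\le\Gamma$.

*Link-wise form.* Fix an ordered pair $(i,j)$. Put $s^t=x_i^t-\hat x_{ij}^{t-1}$ and $e^t=\tilde x_{ij}^t-x_i^t$, with $s^0=e^0=0$. Then (16) holds with $N/n$ in place of $N$.

Let $\iota_t$ indicate that the link is active. Write $p=p_{ij}$, $v^t=u^t+h^t$ and $\tilde v^t=\mathbb E_tv^t$. Then

$$
s^{t+1}=(1-\iota_t)s^t-\iota_te^t-v_i^t-\alpha\zeta_i^t .
$$

Expanding the square,

$$
\begin{aligned}
\mathbb E_t\|s^{t+1}\|^2\le{}&(1-p)\|s^t\|^2+p\|e^t\|^2-2\langle s^t,\tilde v_i^t\rangle\\
&+2\mathbb E_t\big[\iota_t\langle s^t+e^t,v_i^t\rangle\big]+\mathbb E_t\|v_i^t\|^2+\alpha^2\sigma_i^2 .
\end{aligned}
$$

By Young's inequality, the two cross terms are at most

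$$
\frac{\mu p}{4}\|s^t\|^2+\frac4{\mu p}\|\tilde v_i^t\|^2
\qquad\text{and}\qquad
\frac{\mu p}{8}\big(\|s^t\|^2+\|e^t\|^2\big)+\frac{16}{\mu}\mathbb E_t\|v_i^t\|^2 .
$$

Sum over $t$ and insert (16). After telescoping, the coefficient of $\|s\|_T^2$ on the right is at most $-\mu p/2$. Solving for $\|s\|_T^2$ and using (16) once more gives

$$
p\|e\|_T^2\le\frac{4pN}{n}+\frac{8}{\mu^2p}\|\tilde v_i\|_T^2+\frac{34}{\mu^2}\|v_i\|_T^2+\frac2\mu T\alpha^2\sigma_i^2 .
$$

The sum $\sum_jp_{ij}$ is a diagonal entry of $A^\top RA$, so it is at most $\rho_{\max}$. Hence agent $i$ has at most $\Gamma$ neighbors, and $\sum_j1/p_{ij}\le\Gamma^2/\rho_{\max}$. Summing over ordered pairs and applying (10),

$$
\sum_{(i,j)}p_{ij}\|e_{ij}\|_T^2\le4\Gamma N+\frac{2\Gamma}{\mu}S+\frac{84\,\Gamma^2}{\mu^2}\Big(a^2\Phi+\frac{\|h\|_T^2}{\rho_{\min}}\Big).
$$

Since $\varepsilon_{(i,j)}=e_{ij}-e_{ji}$, the left side of (15) is at most twice this sum. ∎

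## Appendix E: Proof of Theorem IV.6

The operator $Q(\omega\,\cdot)/\omega$ satisfies Assumption III.1 with the same $r$ and $\delta$, and with $\sigma_\xi$ and $b_\xi$ divided by $\omega$. The preceding analysis therefore applies with

$$
N=\frac{T(\mu\sigma_\xi^2+b_\xi^2)}{(\omega r\delta)^2}.
$$

Let $c_0\le1$ be a small absolute constant and set $\nu=c_0\kappa$. Take $\mu=\nu$ for centered noise and $\mu=\delta$ for arbitrary noise. Choose $\alpha$ by (8), with $\nu$ in place of $\delta$ and $v=\bar\sigma^2/n$. Finally, choose $\omega$ so that $\nu N=D+S$.

The third term of $\mathcal C$ now equals the sum of the first two. Theorem IV.4 gives $\mathrm{Err}_T\lesssim\mathcal R(\nu)\lesssim\mathcal R(\kappa)$.

It remains to bound the power $\omega^2\|s\|_T^2/T$. By (13) and the choice of $\omega$,

$$
\|u+h\|_T^2\lesssim\nu^2N,\qquad S\le\nu N . \tag{19}
$$

The constants in (19) and below do not depend on $c_0$.

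*Centered noise.* By (18) and (19), $\|s\|_T^2\lesssim N$. The power is therefore $\lesssim\mu\sigma_\xi^2/(r\delta)^2\le c_0P$, and it is at most $P$ when $c_0$ is small.

*Arbitrary noise.* Put $N_1=T\sigma_\xi^2/(\omega r\delta)^2$, so that $N\le2N_1$. Since $\gamma=1/r$, the triangle inequality gives $\|e\|_T\le(1-\delta)\|s\|_T+\delta\sqrt{N_1}$. By (17) and convexity,

$$
\|s\|_T^2\le(1-\delta)\|s\|_T^2+\delta\Big(\sqrt{N_1}+\frac{\|u+h\|_T}{\delta}\Big)^2+S .
$$

With (19), this yields $\|s\|_T\le(1+C\nu/\delta)\sqrt{N_1}$ for an absolute constant $C$. By (9), $\sigma_\xi/(r\delta)=(1-\kappa/\delta)\sqrt P$. If $Cc_0\le1$, the square root of the power is at most

$$
(1+\kappa/\delta)(1-\kappa/\delta)\sqrt P\le\sqrt P .\qquad∎
$$

## Appendix F: Proof of Theorem V.1

It suffices to take $d=1$. Let $\widehat Q(U)=r\delta U$.

If $\alpha L\ge2$, take every $f_i(x)=\frac L2(x-x_\star)^2$ with $Lx_\star^2/2=\Delta$. Then $\bar x^{t+1}-x_\star=(1-\alpha L)(\bar x^t-x_\star)$, so $\mathrm{Err}_T\ge2L\Delta$.

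Now let $\alpha L<2$. Choose a set $\mathcal A$ of $\lfloor n/2\rfloor$ agents and put $\varpi=|\mathcal A|/n\in[\frac13,\frac12]$. Let $f_i(x)=\frac L4(x-x_\star)^2$ for $i\in\mathcal A$, and $f_i=0$ otherwise. Here $x_\star>0$ is defined by $\varpi Lx_\star^2/4=\Delta$.

In iteration $t\ge1$, add the noise $r\delta g_t$ to every message sent by an agent of $\mathcal A$. The $g_t$ are i.i.d. $\mathcal N(0,\tau^2)$ with $\tau^2=\sigma_\xi^2/(nr^2\delta^2)$. Assumption III.1 holds with $b_\xi=0$.

Without communication, the agents of $\mathcal A$ would follow

$$
y_t=x_\star\big(1-(1-\alpha L/2)^t\big)\in[0,x_\star].
$$

Subtract $y_t$ from their iterates. Let $\Sigma^t$ collect the shifted iterates, $\lambda^t$, and the surrogates held at the start of iteration $t$. The shift makes (2) homogeneous. In (3) or (4), the variables $y_t$ and $g_t$ then occur only through their sum. With $g_0=0$, we obtain

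$$
\Sigma^{t+1}=M(I_t)\Sigma^t+b(I_t)(y_t+g_t),\qquad\Sigma^0=0,
$$

for a matrix $M(I_t)$ and a vector $b(I_t)$.

Given $g=(g_t)_t$, the matrix $I_t$ is independent of $\Sigma^t$, and its law does not depend on $t$. So there are deterministic numbers $c_1,c_2,\dots$ with

$$
\mathbb E[\bar x^t\mid g]=\varpi y_t+\sum_{j=1}^{t-1}c_{t-j}(y_j+g_j).
$$

Put $V_t=\sum_{l=1}^{t-1}c_l^2$, which is nondecreasing in $t$. The Jensen and Cauchy–Schwarz inequalities give

$$
\mathbb E(\bar x^t-x_\star)^2\ge(\mathbb E\bar x^t-x_\star)^2+\tau^2V_t,\qquad \mathbb E\bar x^t\le x_\star\big(\tfrac12+\sqrt{tV_t}\big).
$$

Let $t_0=\lfloor T/2\rfloor$. The variance term is at least $\tau^2V_{t_0}$ for all $t\ge t_0$, which covers at least $T/2$ indices. The squared bias is at least $x_\star^2/16$ for all $0\le t\le\min\{t_0,1/(16V_{t_0})\}$. Consequently

$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E(\bar x^t-x_\star)^2
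&\ge\frac{\tau^2V_{t_0}}2+\frac{x_\star^2}{16}\min\Big\{\frac12,\frac1{16V_{t_0}T}\Big\}\\
&\ge\min\Big\{\frac{x_\star^2}{32},\frac{\tau x_\star}{\sqrt{128T}}\Big\}.
\end{aligned}
$$

The theorem follows from $|f'(x)|^2\ge L^2(x-x_\star)^2/36$ and $x_\star^2\ge8\Delta/L$. ∎

## Appendix G: Proof of Theorem V.2

**Lemma G.1.** *Suppose that in round $t$ the channel draws $B_t\in\{0,1\}$, with a law that may depend on $U^t$. It outputs zero if $B_t=0$, and a fixed function of $U^t$ if $B_t=1$. Suppose that $\mathbb E\sum_tB_t\le M$ for all functions considered in Section V. Then, for large $d$, some such functions give $\mathbb E\|\nabla f(\hat x)\|^2\gtrsim L\Delta/(1+M)$.*

*Proof. The chain.* Let $J=\lceil4M\rceil+2$. Following [16], put $\psi(s)=0$ for $s\le\frac12$ and $\psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Put $\varphi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. On $\mathbb R^J$ define $F=\sum_{j=1}^JF_j$, where $F_1(z)=-\varphi(z_1)$ and

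$$
F_j(z)=\psi(-z_{j-1})\varphi(-z_j)-\psi(z_{j-1})\varphi(z_j)\qquad(j\ge2).
$$

We use the following facts from [16, Lemmas 1–3].

- The functions $\psi,\varphi$ are smooth with bounded derivatives, $0\le\psi<e$, and $0<\varphi<\sqrt{2\pi e}$. In particular $|F_j|\le12$.
- $\|\nabla F\|\le23\sqrt J$.
- If $|z_J|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jF(z)|>1$.

Let $O=[v_1,\dots,v_J]$ be a uniformly random orthonormal frame in $\mathbb R^d$. Put $\varrho=230\sqrt J$, $\vartheta(x)=\sqrt{1+\|x\|^2/\varrho^2}$ and $\Pi(x)=x/\vartheta(x)$. For $l=1,2$ define

$$
H_l(x)=\sum_{j\equiv l\ (\mathrm{mod}\ 2)}\big(F_j(O^\top\Pi(x))+12\big)+\frac{\|x\|^2}{20}\ \ge0,
$$

and let $H=H_1+H_2$. Then $H(0)\le12J$.

Any partial sum of the $F_j$ has gradient $O(\sqrt J)$ and a tridiagonal Hessian with bounded entries. The map $\Pi$ has Jacobian $(I-\Pi\Pi^\top/\varrho^2)/\vartheta$ and second derivative $O(1/\varrho)$. Hence each $H_l$ is $\ell$-smooth for an absolute constant $\ell$.

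As in [16], $|\langle v_J,\Pi(x)\rangle|<1$ implies $\|\nabla H(x)\|\ge\frac12$. Indeed, if $\|x\|\ge\varrho/2$, then

$$
\|\nabla H(x)\|\ge\frac{\varrho}{10}-\frac{46\sqrt J}{\sqrt5}>\frac12 .
$$

Otherwise $\vartheta(x)\le\sqrt5/2$, and the index $j$ from the third fact satisfies

$$
|\langle v_j,\nabla H(x)\rangle|\ge\frac2{\sqrt5}\Big(1-\frac1{20}\Big)-\frac{\sqrt5}{10}>\frac12 .
$$

Split the agents into groups $\mathcal A_1,\mathcal A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. With $\Lambda^2=\ell\Delta/(4JL)$, set

$$
f_i(x)=\frac{n}{|\mathcal A_l|}\cdot\frac{L\Lambda^2}{3\ell}H_l(x/\Lambda)\qquad(i\in\mathcal A_l).
$$

These functions are nonnegative and $L$-smooth, and $f(0)\le\Delta$. Furthermore,

$$
|\langle v_J,\Pi(x/\Lambda)\rangle|<1\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac{L\Delta}{144\,\ell J}. \tag{20}
$$

*Progress along the chain.* Fix the algorithm's seed and a pattern $b\in\{0,1\}^T$ with at most $J-2$ ones. Define an ideal run by forcing $B_t=b_t$ and truncating the oracles: in a round preceded by $m$ ones, delete every $F_j$ with $j\ge m+2$.

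By induction, in such a round the information of the group holding $F_{m+1}$ is a function of $v_1,\dots,v_{m+1}$. The information of the other group is a function of $v_1,\dots,v_m$. Call $m+1$ and $m$ the levels of their respective queries. The final point depends only on $v_1,\dots,v_{J-1}$, and we give it level $J-1$.

Let $x$ be a point of level $m'$, and let $j>m'$. Given $v_1,\dots,v_{m'}$, the vector $v_j$ is uniform on the unit sphere of a space of dimension at least $d-J$. Since $\|\Pi\|\le\varrho$,

$$
\Pr\big(|\langle v_j,\Pi(x/\Lambda)\rangle|>\tfrac12\big)\le2e^{-(d-J)/(8\varrho^2)} .
$$

There are at most $2^T(nT+1)J$ choices of pattern, point and index. For large $d$, with probability at least $3/4$, none of these events occurs.

On this good event, every deleted term vanishes together with its gradient at the corresponding query. This is because an agent holds a deleted $F_j$ only if $j-1$ exceeds its level. The real run therefore coincides with the ideal run for the realized pattern, provided that pattern has at most $J-2$ ones. By Markov's inequality, the latter holds with probability at least $3/4$.

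So (20) applies to $\hat x$ with probability at least $1/2$. Averaging over $O$ gives a fixed instance with the claimed error. ∎

It remains to exhibit the channels.

*Centered noise.* If $\kappa=\delta$, let $W=0$ and $\widehat Q(U)=rBU$, with $\Pr(B=0)=(1-\delta)^2$. Lemma G.1 applies with $M=2\delta T$.

Otherwise let $\widehat Q(U)=r\delta U$. For $U\ne0$, put

$$
\Pr(B=1\mid U)=\pi(U)=\frac{r^2\delta^2\|U\|^2}{r^2\delta^2\|U\|^2+\sigma_\xi^2},\qquad W=r\delta\Big(\frac{B}{\pi(U)}-1\Big)U .
$$

For $U=0$, put $B=0$ and $W=0$. The noise is centered with variance at most $\sigma_\xi^2$, and the output is zero when $B=0$. The power budget gives

$$
\mathbb E\sum_tB_t\le\frac{r^2\delta^2PT}{\sigma_\xi^2}=\kappa T ,
$$

so Lemma G.1 applies with $M=\kappa T$.

*Arbitrary noise.* Decreasing $\sigma_\xi$ if necessary, assume $\sigma_\xi=r(\delta-\kappa)\sqrt P$. Let $\Pr(B=0)=(1-\kappa)^2$ and

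$$
\widehat Q(U)=rU-r\frac{1-\delta}{1-\kappa}(1-B)U,\qquad W=-r\frac{\delta-\kappa}{1-\kappa}(1-B)U .
$$

The contraction condition holds with equality, the output is $rBU$, and $\mathbb E[\|W\|^2\mid U]=\sigma_\xi^2\|U\|^2/P$. This noise respects its budget provided the input energy $Y=\sum_t\|U^t\|^2$ satisfies $\mathbb EY\le TP$.

Suppose instead that $\mathbb EY>TP$. Choose $\Theta<\infty$ with $\mathbb E\min\{Y,\Theta\}=TP$, so that $\Pr(Y>\Theta)>0$. Modify the noise as follows. In the round where the cumulative input energy first exceeds $\Theta$, multiply $W$ by the square root of the fraction of that round's energy lying below $\Theta$. Afterwards set $W=0$.

The two runs agree up to and including that input. The modified noise has expected energy exactly $T\sigma_\xi^2$, so it is admissible. But the algorithm spends expected energy strictly greater than $\mathbb E\min\{Y,\Theta\}=TP$ against it, which contradicts the hypothesis. Thus the original channel is admissible, and Lemma G.1 applies with $M=2\kappa T$. This proves (i).

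*Link failures.* Take the complete graph and activate all links together with probability $1/\chi$. Then $\rho_{\min}=\rho_{\max}=n/\chi$ and $p_{\min}=1/\chi$, so the link-wise condition number is $\chi$. On every link use $\widehat Q(U)=rBU$, with one common $B$ satisfying $\Pr(B=0)=(1-\delta)^2$. Include the link states in the seed. A round delivers a message with probability at most $2\delta/\chi$, and Lemma G.1 with $M=2\delta T/\chi$ proves (ii). ∎

## References

[1] H. Liu, C.-Y. Yau, and H.-T. Wai, "Decentralized stochastic optimization over unreliable networks via two-timescales updates," arXiv:2502.08964, 2025.

[2] H. Reisizadeh, B. Touri, and S. Mohajer, "DIMIX: Diminishing mixing for sloppy agents," *SIAM J. Optim.*, vol. 33, no. 2, 2023.

[3] A. Koloskova, S. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

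[4] H. Zhao, B. Li, Z. Li, P. Richtárik, and Y. Chi, "BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression," *NeurIPS*, 2022.

[5] R. Islamov, Y. Gao, and S. U. Stich, "Towards faster decentralized stochastic optimization with communication compression," arXiv:2405.20114, 2024.

[6] S. A. Alghunaim and K. Yuan, "CED-EF: Compressed exact diffusion with error feedback for multi-agent learning," arXiv:2608.23013, 2026.

[7] C.-Y. Yau, H. Liu, and H.-T. Wai, "A stochastic approximation approach for efficient decentralized optimization on random networks," arXiv:2410.18774, 2024.

[8] Y. Song, K. Huang, and S. Pu, "Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization," arXiv:2612.42328, 2026.

[9] Y. Liao, Z. Li, S. Pu, and T.-H. Chang, "A robust compressed push-pull method for decentralized nonconvex optimization," arXiv:2408.01727, 2024.

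[10] A. Xie, X. Ren, X. Yi, T. Yang, and X. Wang, "Compressed distributed stochastic nonconvex optimization with differential privacy," arXiv:2603.21640, 2026.

[11] S. M. Shah and R. Bollapragada, "A stochastic gradient tracking algorithm for decentralized optimization with inexact communication," arXiv:2307.14942, 2023.

[12] S. Zhao and Y. Liu, "Efficient gradient tracking algorithms for distributed optimization problems with inexact communication," arXiv:2501.05737, 2025.

[13] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[14] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[15] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

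[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[17] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[18] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.
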